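# ON SEQUENTIAL ESTIMATION OF THE REGRESSION FUNCTION WITH AN ARBITRARY NONDECREASING SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a random vector $(X,Y)$ in $R^d\times R$, where $X$ has density $g$. Given a kernel $K$ and bandwidths $h_i=i^{-\delta}$, the regression function $m(x)=E[Y|X=x]$ may be estimated recursively by

$$m_n(x)=\frac{\sum_{i=1}^n Y_ih_i^{-d}K((x-X_i)/h_i)}{\sum_{i=1}^n h_i^{-d}K((x-X_i)/h_i)},\tag{1}$$

with $0/0=0$ (Ahmad and Lin [1]). For nonrandom sample sizes, joint asymptotic normality at distinct points was obtained by Schuster [14] for the nonrecursive estimate, and by Roussas and Tran [11] for a recursive estimate under dependence.

Suppose now that the number $N_t$ of observations available at time $t$ is random and may depend on the data. Samanta [13] proved, for $d=1$, $1/5<\delta<1/3$ and $E|Y|^3<\infty$, that

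$$(N_th_{N_t}^d)^{1/2}\big(m_{N_t}(x_1)-m(x_1),\dots,m_{N_t}(x_l)-m(x_l)\big)\tag{2}$$

has a normal limit with independent components, provided that $N_t/t$ converges in probability to a positive constant. Related results are due to Carroll [5] and Isogai [7] for densities and to Isogai [6] for multiple regression. To our knowledge, all such theorems for kernel estimates restrict the asymptotic behaviour of $N_t$, following Anscombe [2] and Rényi [10]. Confidence sequences allow arbitrary stopping at a prescribed point (Waudby-Smith et al. [16] and, for recursive kernel estimates, Musta and Patilea [8]). They do so by widening the normal interval by an unbounded factor, and they do not give a limit law for (2).

In this paper we assume only that **$N_t$ is nondecreasing in $t$ and tends to infinity**. It need not be a stopping time, and it may depend in any way on the whole sequence of observations. Under the smoothness, bandwidth and moment conditions (i)–(iv) below, which are weaker than those of [13], we prove the following.

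* The vector (2) has the same normal limit as for nonrandom sample sizes, at all distinct points where $g>0$ outside a nonrandom set of Hausdorff dimension zero. This set depends on $\{N_t\}$ and on the law of the observations.
* At points where $g$ and the conditional variance are positive, the possible size of the exceptional set is determined exactly. Its Hausdorff measure with gauge $\varphi$ vanishes for every $\{N_t\}$ if and only if $\int_0^1\varphi(r)\,dr/r<\infty$.
* If $\log N_t$ has a nonrandom order of magnitude, for instance if $t^c\le N_t\le t^{c'}$ with $c>0$, the exceptional set is contained in

$$\Lambda(z)=\Big\{x:\ \liminf_{k\to\infty}|x-z_k|^{1/k}<1\Big\}\tag{3}$$

for some sequence $z=(z_k)$ in $R^d$. Conversely, for any $z$ and $\eta>0$ there are nondecreasing stopping times, with $|N_t/t-1|\le\eta$ for large $t$, for which the limit theorem fails at every nondegenerate point of $\Lambda(z)$.

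Under the hypothesis of [13] on $N_t$ the exceptional set is empty. Without monotonicity, every nondegenerate point can be exceptional.

The proof rests on two facts: estimates at separated points are nearly independent, and a monotone sample size has too few possible paths to bias many of them. The first fact underlies the spatial limit laws of Wschebor [17] and Varron [15]. The principle that a choice carrying little information causes little bias is developed by Russo and Zou [12]. Sets of exponentially approximable points such as (3) are studied in potential theory; see Quintino [9].

## 2. Main Result

We put $\beta=d\delta$, $\nu=1/(1+\beta)$ and

$$w(x)=g(x)E[Y|X=x],\qquad v(x)=g(x)E[Y^2|X=x].$$

The following conditions are in force throughout.

(i) $K$ is a bounded probability density on $R^d$ with $\int uK(u)du=0$ and $\int|u|^2K(u)du<\infty$.

(ii) $h_n=n^{-\delta}$, where $1/(d+4)<\delta<1/d$.

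(iii) $g$ and $w$ are bounded and have bounded Lipschitz gradients, and $v$ is bounded and continuous.

(iv) $E|Y|^p<\infty$, where $p=2/(1-\beta)$.

REMARK 1. The hypotheses of [13] imply (i)–(iv). Indeed, an integrable function on the line with a bounded derivative is bounded, and $p<3$ when $d=1$ and $\delta<1/3$.

On $D=\{g>0\}$ we take $m=w/g$ and define

$$\sigma^2(x)=\frac{\operatorname{Var}[Y|X=x]}{g(x)}\,\nu\int K^2(u)du,\qquad \operatorname{Var}[Y|X=x]=\frac{v(x)}{g(x)}-m^2(x).$$

The set $D_+=\{x\in D:\sigma(x)>0\}$ is open.

A *sample size process* is a family $\{N_t,\ t>0\}$ of positive integer valued random variables, defined on the same space as the observations, such that $N_s\le N_t$ for $s\le t$ and $N_t\to\infty$ in probability.

A *gauge* is a continuous nondecreasing function $\varphi:(0,\infty)\to(0,\infty)$ such that $\varphi(0+)=0$ and $r^{-d}\varphi(r)$ is nonincreasing. The associated Hausdorff measure $H^\varphi$ is formed from covers by balls, a ball of radius $r$ having cost $\varphi(r)$.

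Write $\xi=(X,Y)$ and $\xi_i=(X_i,Y_i)$, and define

$$a_n=(nh_n^d)^{1/2}=n^{(1-\beta)/2},\qquad b_n=n/a_n=n^{(1+\beta)/2},$$

$$\psi_i(x,\xi)=h_i^{-d}K\Big(\frac{x-X}{h_i}\Big)(1,Y)',\qquad (g_n(x),w_n(x))'=\frac1n\sum_{i=1}^n\psi_i(x,\xi_i),$$

$$S_n(x)=\sum_{i=1}^n\{\psi_i(x,\xi_i)-E\psi_i(x,\xi)\},\qquad Z_n(x)=S_n(x)/b_n .$$

For an $l$-tuple $\mathbf x=(x_1,\dots,x_l)$, the vector $Z_n(\mathbf x)\in R^{2l}$ consists of $Z_n(x_1),\dots,Z_n(x_l)$. The integral part of $y$ is $[y]$, and $C$ denotes a constant which may change from line to line.

LEMMA 1. *Uniformly in $x\in R^d$, $i,n\ge1$, $r>0$ and $0<\eta\le1$,*

$$E|\psi_i(x,\xi)|^2\le Ci^\beta,\qquad E\big[|\psi_i(x,\xi)|^2;\ |X-x|>r\big]\le Ci^{\beta-\delta}/r,\tag{4}$$

$$E\max_{n\le k\le(1+\eta)n}|Z_k(x)-Z_n(x)|^2\le C\eta.\tag{5}$$

*Moreover, there are nonrandom vectors $e_n(x)$ with $\sup_x|e_n(x)|\to0$ such that*

$$(g_n(x),w_n(x))'=(g(x),w(x))'+a_n^{-1}\{Z_n(x)+e_n(x)\}.\tag{6}$$

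PROOF. The two expectations in (4) equal $h_i^{-d}\int K^2(u)(g+v)(x-h_iu)du$, taken over $R^d$ and over $\{|u|>r/h_i\}$ respectively. Since $g+v$ is bounded and $\int(1+|u|)K^2(u)du<\infty$, (4) follows. In particular $E|Z_n(x)|^2\le C$.

For (5), write

$$Z_k-Z_n=(S_k-S_n)/b_k-(1-b_n/b_k)Z_n.$$

Here $0\le1-b_n/b_k\le\eta$. By Doob's inequality and (4), the expected maximal square of the first term is at most $Cb_n^{-2}\eta n^{1+\beta}=C\eta$.

Finally, Taylor's formula gives $|E\psi_i(x,\xi)-(g(x),w(x))'|\le Ch_i^2$. Hence $|e_n(x)|\le Ca_nn^{-1}\sum_{i\le n}i^{-2\delta}$, which tends to zero by (ii). ∎

For $x\in D$, (6) shows that on $\{g_n(x)>0\}$

$$a_n\{m_n(x)-m(x)\}=\frac{(-m(x),1)\{Z_n(x)+e_n(x)\}}{g_n(x)}.\tag{7}$$

We define

$$A(x)=\nu\int K^2(u)du\begin{pmatrix}g(x)&w(x)\\ w(x)&v(x)\end{pmatrix}.$$

Then $(-m(x),1)A(x)(-m(x),1)'=g^2(x)\sigma^2(x)$.

LEMMA 2. *Let $x_1,\dots,x_l$ be distinct. Let $k_1(n),\dots,k_q(n)$ be integers with $k_e(n)/n\to s_e\in(0,\infty)$. Then the vectors $b_n^{-1}S_{k_e(n)}(x_s)$, $e\le q$, $s\le l$, converge jointly in distribution to $B_s(s_e^{1+\beta})$. Here $B_1,\dots,B_l$ are independent two dimensional Brownian motions, and $B_s(1)$ has covariance matrix $A(x_s)$.*

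PROOF. The means of the $\psi_i$ are bounded. By dominated convergence,

$$i^{-\beta}\operatorname{Cov}\psi_i(x,\xi)\to A(x)/\nu.$$

If $x\ne x'$, then $X$ lies at distance greater than $|x-x'|/3$ from at least one of these points. The Schwarz inequality and (4) therefore give

$$E|\psi_i(x,\xi)||\psi_i(x',\xi)|=O(i^{\beta-\delta/2})=o(i^\beta).$$

Since $b_n^{-2}\sum_{i\le sn}i^\beta\to\nu s^{1+\beta}$, the covariances have the stated limits.

There are $O(n)$ independent summands, and after normalization the $i$th has length at most $C(1+|Y_i|)/a_n$. As $a_n^p=n$, each Lindeberg sum is bounded, for some $c>0$, by

$$Cna_n^{-2}E[(1+|Y|)^2;\ 1+|Y|>ca_n]\le CE[(1+|Y|)^p;\ 1+|Y|>ca_n].$$

This tends to zero by (iv), and the Lindeberg–Feller theorem applies. ∎

We next divide the sample sizes into long blocks. For $j\ge1$ let

$$n_j=2^{2^j},\qquad I_j=\{n:\ n_j\le n<n_{j+1}\},\qquad r_j=2^{-[\delta2^{j-1}]}.$$

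Thus $n_j^{-\delta/2}\le r_j\le2n_j^{-\delta/2}$. Two $l$-tuples are called *$j$-separated* if every point of one is at distance greater than $2r_j$ from every point of the other. A family is $j$-separated if its members are pairwise so. In Lemmas 3–5 the constants may depend on $l$, but not on $j$, on the tuples or on their number.

LEMMA 3. *Let $\mathbf x^1,\dots,\mathbf x^M$ be $j$-separated. One can construct a sample $(\xi_i)$ together with $M$ mutually independent samples $(\xi_i^a)$, $a=1,\dots,M$, each having the law of the original sample, so that*

$$E\max_{n\in I_j}|Z_n(\mathbf x^a)-Z_n^a(\mathbf x^a)|^2\le C2^jMr_j,\qquad a=1,\dots,M.$$

*Here $Z_n^a$ is computed from $(\xi^a_i)$.*

PROOF. Let $Q$ be the law of $\xi$. Let $A_a$ be the set of pairs $(x,y)$ for which $x$ is within distance $r_j$ of a point of $\mathbf x^a$. These sets are disjoint, and $Q(A_a)\le Cr_j$. Put

$$q_a=\prod_{b\ne a}(1-Q(A_b)),$$

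so that $1-q_a\le CMr_j$.

Take independent $\xi^1,\dots,\xi^M$ with law $Q$, and consider the disjoint events

$$H_a=\{\xi^a\in A_a,\ \xi^b\notin A_b\text{ for all }b\ne a\}.$$

On $H_a$ set $\xi=\xi^a$. If no $H_a$ occurs, draw $\xi$ independently from the normalization of the nonnegative measure $Q-\sum_aq_aQ(\cdot\cap A_a)$. The total mass of this measure is the probability that no $H_a$ occurs, so $\xi$ has law $Q$.

For any square integrable $\psi$, the difference $\psi(\xi)-\psi(\xi^a)$ has mean zero and vanishes on $H_a$. Also

$$E[|\psi(\xi)|^2;H_a^c]=E[|\psi(\xi^a)|^2;H_a^c]=\int|\psi|^2dQ-q_a\int_{A_a}|\psi|^2dQ.$$

Hence, if $x$ is a point of $\mathbf x^a$, (4) gives

$$E|\psi_i(x,\xi)-\psi_i(x,\xi^a)|^2\le Ci^\beta(Mr_j+i^{-\delta}/r_j).$$

Repeat the construction independently for each $i$. For $2^j\le k<2^{j+1}$, Doob's inequality yields

$$E\max_{2^k\le n<2^{k+1}}|Z_n(x)-Z_n^a(x)|^2\le C(Mr_j+2^{-k\delta}/r_j)\le CMr_j,$$

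because $2^{-k\delta}\le n_j^{-\delta}\le r_j^2$. It remains to sum over the $2^j$ values of $k$ and the $l$ points of $\mathbf x^a$. ∎

In the next two lemmas we fix $0<\varepsilon<1$ and a Lipschitz function $f:R^{2l}\to[-1,1]$. The constants may also depend on $f$ and $\varepsilon$. We write

$$F_n(\mathbf x)=f(Z_n(\mathbf x))-Ef(Z_n(\mathbf x)).$$

The variable $F_{N_t}(\mathbf x)$ is obtained by substituting $N_t$ for $n$ in this sequence.

LEMMA 4. *Let $\mathbf x^1,\dots,\mathbf x^M$ be $j$-separated, with $M\le4^j$, and let $\epsilon_1,\dots,\epsilon_M\in\{-1,1\}$. Put*

$$\Gamma=\max\sum_{a\in J}\{\epsilon_aF_{k_a}(\mathbf x^a)-\varepsilon\}.$$

*The maximum is over all sets $J\subset\{1,\dots,M\}$ of consecutive integers, including the empty set, and all nondecreasing sequences $(k_a)_{a\in J}$ in $I_j$. Then $E\Gamma\le C_02^j$, where $C_0$ does not depend on $j$, $M$, the tuples or the signs.*

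PROOF. In the construction of Lemma 3, replacing each $Z_n(\mathbf x^a)$ by $Z_n^a(\mathbf x^a)$ changes $E\Gamma$ by at most

$$CM(2^jMr_j)^{1/2}\le C4^j(8^jr_j)^{1/2}\le C.$$

We may therefore assume that the $M$ sequences $\{F_n(\mathbf x^a)\}_n$ are independent.

For $0<\eta\le1$, divide $I_j$ into consecutive runs $R_1,\dots,R_L$. A run which starts at $n$ ends at $[(1+\eta)n]$, or at the end of $I_j$ if that comes first. Then $L\le1+2^j\log2/\log(1+\eta)$. Define

$$G_{a,e}=\max_{n\in R_e}\epsilon_aF_n(\mathbf x^a).$$

We have $|G_{a,e}|\le2$. At the first element of a run $F_n$ has mean zero, so (5) gives $EG_{a,e}\le C\eta^{1/2}$. Fix $\eta$ so that this bound is at most $\varepsilon/2$. Then $L\le C2^j$.

With $\lambda=\varepsilon/8$, Hoeffding's lemma gives

$$Ee^{\lambda(G_{a,e}-\varepsilon)}\le e^{-\lambda\varepsilon/2+2\lambda^2}=\rho,\qquad\rho=e^{-\varepsilon^2/32}<1.$$

Now $\Gamma$ is at most the maximum of $\sum_{a\in J}(G_{a,e_a}-\varepsilon)$ over $J$ and over nondecreasing sequences $(e_a)_{a\in J}$ in $\{1,\dots,L\}$. There are at most $M$ sets $J$ of size $k$, and for each there are $\binom{k+L-1}{k}$ such sequences. By independence,

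$$Ee^{\lambda\Gamma}\le M\sum_{k=0}^\infty\binom{k+L-1}{k}\rho^k=M(1-\rho)^{-L}.$$

Jensen's inequality now gives $\lambda E\Gamma\le\log M+L\log\{1/(1-\rho)\}\le C2^j$. ∎

Let $\mathcal D_j$ be the partition of $R^d$ into half-open dyadic cubes of side $r_j$. These partitions are nested. A *weight sequence* is a sequence of functions $W_j:R^d\to[0,1]$ such that $W_j$ is constant on each cube of $\mathcal D_j$, is nonzero on only finitely many of them, and satisfies

$$\sum_{Q\in\mathcal D_j}W_j(Q)\le C2^j\tag{8}$$

with $C$ independent of $j$.

LEMMA 5. *For every sample size process there are a nonrandom weight sequence $\{W_j\}$ and an integer $j_0$ such that, for all $j\ge j_0$, all $t$ and all $\mathbf x$,*

$$\big|E[F_{N_t}(\mathbf x);\ N_t\in I_j]\big|\le\varepsilon P[N_t\in I_j]+j^{-2}+4\sum_{s=1}^lW_j(x_s).\tag{9}$$

PROOF. Define

$$\omega_j(\mathbf x)=\sup_t\Big(\big|E[F_{N_t}(\mathbf x);\ N_t\in I_j]\big|-\varepsilon P[N_t\in I_j]\Big)^+ .$$

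Then $0\le\omega_j\le2$. We claim that every $j$-separated family with $M\le4^j$ members satisfies

$$\sum_{a=1}^M\omega_j(\mathbf x^a)\le C_02^j.\tag{10}$$

Discard the tuples with $\omega_j=0$. Assign arbitrary nonrandom times $t_a$ to the others, and relabel them so that $t_1\le t_2\le\cdots$. Let $\epsilon_a$ be the sign of $E[F_{N_{t_a}}(\mathbf x^a);N_{t_a}\in I_j]$, taken as $1$ if this is zero.

By monotonicity, the random set $\{a:N_{t_a}\in I_j\}$ consists of consecutive integers, and $N_{t_a}$ is nondecreasing on it. Thus, for every outcome,

$$\sum_a1\{N_{t_a}\in I_j\}\{\epsilon_aF_{N_{t_a}}(\mathbf x^a)-\varepsilon\}\le\Gamma.$$

Taking expectations, applying Lemma 4 and then taking the supremum over the $t_a$, we obtain (10).

Choose $j_0$ so that $4^j/(2j^2)>C_02^j$ for $j\ge j_0$. For such $j$ we select tuples successively. At each step consider the supremum of $\omega_j$ over the tuples which are $j$-separated from all those already selected. If it is at most $j^{-2}$, stop. Otherwise select one of these tuples whose value of $\omega_j$ is at least half of the supremum. By (10), the procedure stops with fewer than $4^j$ tuples $\mathbf x^1,\mathbf x^2,\dots$.

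For $Q\in\mathcal D_j$, let $W_j(Q)$ be the largest of the numbers $\omega_j(\mathbf x^a)/2$ for which $Q$ is within distance $2r_j$ of a point of $\mathbf x^a$. Put $W_j(Q)=0$ if there is no such $a$, and put $W_j=0$ for $j<j_0$. Each selected tuple affects a bounded number of cubes, so (8) follows from (10).

If $\omega_j(\mathbf x)>j^{-2}$, then $\mathbf x$ fails to be $j$-separated from some selected tuple. Let $\mathbf x^a$ be the first one. Since $\mathbf x$ was available at step $a$,

$$\omega_j(\mathbf x)\le2\omega_j(\mathbf x^a)\le4W_j(x_s)$$

for some $s$. This proves (9). ∎

LEMMA 6. *A countable union of sets of the form* (3) *is contained in a set of that form. Further, let $\{W_j\}$ be a weight sequence, and put*

$$V_0=\{x:\limsup_jW_j(x)>0\},\qquad V_1=\Big\{x:\sum_jW_j(x)=\infty\Big\}.$$

*Then the following hold.*

(a) *$H^\varphi(V_1)=0$ for every gauge with $\int_0^1\varphi(r)\,dr/r<\infty$.*

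(b) *For every finite Borel measure $\mu$ there is a sequence $z$ with $\mu(V_1\setminus\Lambda(z))=0$.*

(c) *$V_0\subset\Lambda(z)$ for some sequence $z$.*

PROOF. Given sequences $z^{(0)},z^{(1)},\dots$, place $z_k^{(q)}$ in position $2^q(2k-1)$ of a new sequence $z$. For fixed $q$ this position is at most a constant times $k$. Hence $\Lambda(z^{(q)})\subset\Lambda(z)$ for every $q$.

We shall use the following observation. If $O(2^j)$ cubes are selected from each $\mathcal D_j$, then the points lying in a selected cube for infinitely many $j$ all belong to one set $\Lambda(z)$. To see this, list the centres in order of $j$, inserting one arbitrary extra point for each $j$. A centre from $\mathcal D_j$ receives an index $k\le C2^j$, and it is within $\sqrt d\,r_j\le C2^{-\delta2^{j-1}}$ of each point of its cube.

To prove (a), fix $j_1$ and let $U$ be uniform on $(0,1)$. For $j\ge j_1$, select $Q\in\mathcal D_j$ when

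$$\sum_{j_1\le i<j}W_i(Q)<U\le\sum_{j_1\le i\le j}W_i(Q).$$

This is meaningful because $W_i$ is constant on $Q$ for $i\le j$. The selected cubes cover $V_1$, and $Q$ is selected with probability at most $W_j(Q)$. By (8), some value of $U$ therefore gives a cover of cost at most

$$C\sum_{j\ge j_1}2^j\varphi(\sqrt d\,r_j).$$

For large $j$ we have $\log(r_{j-1}/r_j)\ge c2^j$ with $c>0$, so that

$$c2^j\varphi(\sqrt d\,r_j)\le\int_{\sqrt d\,r_j}^{\sqrt d\,r_{j-1}}\varphi(r)\frac{dr}r .$$

The cost thus tends to zero as $j_1\to\infty$.

To prove (b), select each $Q\in\mathcal D_j$ with probability $W_j(Q)$, independently over all $j$ and $Q$. The number selected from $\mathcal D_j$ has mean and variance at most $C2^j$. By Chebyshev's inequality and the Borel–Cantelli lemma it is almost surely $O(2^j)$. By the second Borel–Cantelli lemma, each fixed $x\in V_1$ is almost surely covered for infinitely many $j$. By Fubini's theorem there is one selection, of size $O(2^j)$, which covers $\mu$-almost every point of $V_1$ infinitely often. The observation gives (b).

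For (c), note that at most $Cq2^j$ cubes of $\mathcal D_j$ have $W_j>1/q$. Apply the observation for $q=1,2,\dots$ and take the union. ∎

The last lemma provides the stopping rules for the converse. For integers $2\le u\le u'$ and $y\in R^d$, define the stopping time

$$T(u,u',y)=\begin{cases}u&\text{if }m_u(y)\ge m_{[u/2]}(y),\\ u'&\text{otherwise.}\end{cases}$$

LEMMA 7. *Let $x\in D_+$. Suppose that, along a sequence, $u\to\infty$, $u'/u\to\lambda\in(1,\infty)$ and $|y-x|\le2/u$. With $T=T(u,u',y)$, the variable $a_T\{m_T(x)-m(x)\}$ converges in distribution to a law with strictly positive mean.*

PROOF. For $i\le u$ we have $|y-x|/h_i\le2u^{\delta-1}\to0$. Translation is continuous in $L^2(R^d)$, so

$$E|\psi_i(y,\xi)-\psi_i(x,\xi)|^2\le Ci^\beta\int\Big\{K\Big(s+\frac{y-x}{h_i}\Big)-K(s)\Big\}^2ds\le\theta_ui^\beta,$$

where $\theta_u\to0$. Thus $Z_n(y)-Z_n(x)\to0$ in probability for $n=[u/2]$ and $n=u$. The functions $g,w$ are Lipschitz, $a_u/u\to0$ and $g(x)>0$. It follows from (6) that, for these two values of $n$,

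$$a_u\{m_n(y)-m_n(x)\}\to0\quad\text{in probability.}$$

By Lemma 2 and (7), the three variables $a_u\{m_n(x)-m(x)\}$, $n=[u/2],u,u'$, converge jointly to

$$\sigma(x)B(s^{1+\beta})/s,\qquad s=\tfrac12,\ 1,\ \lambda,$$

where $B$ is a standard Brownian motion. Put $\Delta=B(1)-2B(2^{-1-\beta})$. This variable is standard normal, and its covariance with $B(1)$ is $1-2^{-\beta}>0$. By the continuous mapping theorem, the limit in question is

$$\sigma(x)\Big\{B(1)1\{\Delta\ge0\}+\lambda^{-(1+\beta)/2}B(\lambda^{1+\beta})1\{\Delta<0\}\Big\}.$$

The increments of $B$ after time 1 are independent of $\Delta$. The mean is therefore

$$\sigma(x)\big(1-\lambda^{-(1+\beta)/2}\big)(1-2^{-\beta})/\sqrt{2\pi}>0.\qquad∎$$

We can now state and prove the main theorem.

THEOREM 1. *Suppose that* (i)–(iv) *hold, and let $\{N_t\}$ be any sample size process. There is a nonrandom Borel set $\mathcal E\subset R^d$ such that, for every $l$ and all distinct $x_1,\dots,x_l\in D\setminus\mathcal E$, the vector* (2) *converges in distribution as $t\to\infty$ to the normal law with mean $0$ and covariance matrix*

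$$\operatorname{diag}\big(\sigma^2(x_1),\dots,\sigma^2(x_l)\big).$$

*The set $\mathcal E$ can be chosen with all of the following properties.*

(a) *$H^\varphi(\mathcal E)=0$ for every gauge with $\int_0^1\varphi(r)\,dr/r<\infty$. In particular $\mathcal E$ has Hausdorff dimension zero.*

(b) *For every finite Borel measure $\mu$ there is a sequence $z$ with $\mu(\mathcal E\setminus\Lambda(z))=0$.*

(c) *$\mathcal E\subset\Lambda(z)$ for some sequence $z$, provided that there are nonrandom $\tau_t>0$ with*

$$\lim_{R\to\infty}\limsup_{t\to\infty}P\big[\log N_t\notin[\tau_t/R,\ R\tau_t]\big]=0.\tag{11}$$

(d) *$\mathcal E$ is empty if, for some nonrandom $\tau_t>0$, the ratio $N_t/\tau_t$ converges in probability to a random variable $\theta$ with $0<\theta<\infty$. In this case monotonicity is not needed.*

PROOF. Let $Z(\mathbf x)$ be normal with mean $0$ and block diagonal covariance matrix with blocks $A(x_1),\dots,A(x_l)$. It suffices to show that

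$$Z_{N_t}(\mathbf x)\to Z(\mathbf x)\quad\text{in distribution.}\tag{12}$$

Indeed, (12) and (6) imply $g_{N_t}(x_s)\to g(x_s)$ in probability, and the assertion then follows from (7).

For each $l$, choose a countable family of Lipschitz functions $f:R^{2l}\to[-1,1]$ which is uniformly dense in the unit ball of $C_0(R^{2l})$. Convergence of the expectations of these functions to $Ef(Z(\mathbf x))$ implies (12). By Lemma 2, the nonrandom sequence $Ef(Z_n(\mathbf x))$ tends to $Ef(Z(\mathbf x))$. Since $N_t\to\infty$, we need only prove that

$$EF_{N_t}(\mathbf x)\to0\tag{13}$$

for each $f$ in the family.

Apply Lemma 5 to every $l$, every such $f$ and every $\varepsilon\in\{1/2,1/3,\dots\}$. This gives countably many weight sequences. Let $\mathcal E_0$ and $\mathcal E_1$ be the unions of the corresponding sets $V_0$ and $V_1$. They are Borel sets, and $\mathcal E_0\subset\mathcal E_1$. By Lemma 6, $\mathcal E_1$ and all its subsets have properties (a) and (b), and $\mathcal E_0$ is contained in some $\Lambda(z)$.

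*The general case.* Take $\mathcal E=\mathcal E_1$. Summing (9), we get for $j_1\ge j_0$

$$|EF_{N_t}(\mathbf x)|\le2P[N_t<n_{j_1}]+\varepsilon+\sum_{j\ge j_1}\Big\{j^{-2}+4\sum_{s=1}^lW_j(x_s)\Big\}.$$

The series converges when no $x_s$ belongs to $\mathcal E_1$. Letting $t\to\infty$, then $j_1\to\infty$ and then $\varepsilon\to0$, we obtain (13).

*The case* (11). Take $\mathcal E=\mathcal E_0$. Necessarily $\tau_t\to\infty$. For fixed $R>1$, the integers $n$ with $\tau_t/R\le\log n\le R\tau_t$ lie in at most $2+2\log_2R$ of the blocks $I_j$, and the indices of these blocks tend to infinity with $t$. If no $x_s$ belongs to $\mathcal E_0$, then $W_j(x_s)\to0$ for each $s$. Summing (9) over these blocks only, we get

$$\limsup_t|EF_{N_t}(\mathbf x)|\le\varepsilon+2\limsup_tP\big[\log N_t\notin[\tau_t/R,\ R\tau_t]\big].$$

Now (13) follows on letting $R\to\infty$ and $\varepsilon\to0$.

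*The case* (d). This is the classical argument for a random limiting ratio (compare Blum, Hanson and Rosenblatt [4]). Fix distinct points $x_1,\dots,x_l$, a Lipschitz function $f$ with $|f|\le1$, and $0<\eta<1/4$. For an integer $k$, put

$$H_k=\{(1+\eta)^k\le\theta<(1+\eta)^{k+1}\},\qquad u=\lceil(1+\eta)^{k-1}\tau_t\rceil.$$

On $H_k$ we have $u\le N_t\le(1+4\eta)u$, except on an event whose probability tends to zero. By (5), the variable

$$O_t=\max_{u\le n\le(1+4\eta)u}|f(Z_n(\mathbf x))-f(Z_u(\mathbf x))|$$

satisfies $EO_t\le C\eta^{1/2}$.

Deleting any fixed number of initial summands from the sums $S_n$ changes the bounded variables $f(Z_u(\mathbf x))$ and $O_t$ by $o(1)$ in $L^1$. Their covariances with any bounded function of finitely many observations therefore tend to zero. By martingale convergence the same is true of their covariances with $P[H_k|\xi_1,\xi_2,\dots]$, and hence with the indicator of $H_k$. Using Lemma 2, we conclude that

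$$\limsup_t\big|E[f(Z_{N_t}(\mathbf x))-Ef(Z(\mathbf x));\ H_k]\big|\le C\eta^{1/2}P[H_k].$$

Sum over $k$, using dominated convergence, and let $\eta\to0$. This gives (12) for all distinct points. ∎

For a sample size process $N=\{N_t\}$, let $\mathcal F(N)$ be the set of $x\in D_+$ at which $a_{N_t}\{m_{N_t}(x)-m(x)\}$ does not converge in distribution to the normal law with mean $0$ and variance $\sigma^2(x)$.

THEOREM 2. *Suppose that* (i) *and* (ii) *hold. For every sequence $z$ in $R^d$ and every $\eta>0$ there is a sample size process $N$, consisting of stopping times and constructed from $z,\eta,K,\delta$ alone, such that $|N_t/t-1|\le\eta$ for all large $t$ and*

$$\Lambda(z)\cap D_+\subset\mathcal F(N)$$

*for every law of $(X,Y)$ satisfying* (iii) *and* (iv).

PROOF. Choose an integer $b\ge1$ with $2^{1/b}<1+\eta$. For each integer $s\ge1$, divide $[s,s+1)$ into the intervals

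$$J_{s,q}=[s+1-2^{1-q},\ s+1-2^{-q}),\qquad q=1,2,\dots.$$

Divide $J_{s,q}$ into $bq$ half-open windows of equal length, and attach to them, one each, the points $z_k$ with $bqs\le k<bq(s+1)$. If $\log_2t$ lies in a window $[\alpha,\alpha')$ carrying the point $z_k$, put

$$N_t=T([2^\alpha],[2^{\alpha'}],z_k).$$

For $t<2$ put $N_t=1$. Each $N_t$ is a stopping time. It is constant in $t$ within a window and lies between $[2^\alpha]$ and $[2^{\alpha'}]$, so it is nondecreasing in $t$. Since $\alpha'-\alpha\le1/b$, we also have $|N_t/t-1|\le\eta$ for large $t$.

Let $x\in\Lambda(z)\cap D_+$. There is an integer $q$ such that $|x-z_k|\le2^{-k/q}$ for infinitely many $k$. For each large such $k$, the point $z_k$ is attached to a window $[\alpha,\alpha')$ of $J_{s,q}$, where $s=[k/(bq)]$. With $u=[2^\alpha]$ and $u'=[2^{\alpha'}]$ we have

$$|x-z_k|\le2^{-s}\le2/u,\qquad u'/u\to2^{2^{-q}/(bq)}>1.$$

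By Lemma 7, the limit along the times $t=2^\alpha$ has positive mean. Hence $x\in\mathcal F(N)$. ∎

The two theorems together give exact criteria.

COROLLARY. *Suppose that* (i)–(iv) *hold and that $D_+$ is not empty.*

(a) *A subset of $D_+$ is contained in $\mathcal F(N)$ for some sample size process satisfying* (11) *if and only if it is contained in some $\Lambda(z)$.*

(b) *Let $\mu$ be a finite Borel measure on $D_+$. Then $\mathcal F(N)$ is $\mu$-null for every sample size process if and only if $\mu(\Lambda(z)\cap D_+)=0$ for every $z$.*

(c) *Let $\varphi$ be a gauge. Then $H^\varphi(\mathcal F(N))=0$ for every sample size process if and only if $\int_0^1\varphi(r)\,dr/r<\infty$. If the integral diverges, there is a process as in Theorem 2 with $H^\varphi(\mathcal F(N)\cap U)=\infty$ for every ball $U\subset D_+$.*

PROOF. The processes of Theorem 2 satisfy (11) with $\tau_t=\log t$ for large $t$. Parts (a) and (b), and the sufficiency in (c), are therefore immediate from the two theorems.

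Suppose that the integral diverges. Then $\sum_k\varphi(e^{-k})=\infty$. Also $r^{-d}\varphi(r)\to\infty$ as $r\to0$, so every ball has infinite $H^\varphi$-measure. Draw $z_1,z_2,\dots$ independently from the standard normal law on $R^d$. By the second Borel–Cantelli lemma and Fubini's theorem, we can fix a realization for which Lebesgue almost every $x$ satisfies $|x-z_k|\le\varphi(e^{-k})^{1/d}$ infinitely often.

We use the mass transference principle of Beresnevich and Velani ([3], Theorem 2). It states that if $\varphi$ is a gauge, $\rho_k\to0$, and Lebesgue almost every point lies in infinitely many of the balls with centres $z_k$ and radii $\varphi(\rho_k)^{1/d}$, then the set $V$ of points lying in infinitely many of the balls with centres $z_k$ and radii $\rho_k$ satisfies $H^\varphi(V\cap U)=H^\varphi(U)$ for every ball $U$.

Taking $\rho_k=e^{-k}$, we have $V\subset\Lambda(z)$. Theorem 2 completes the proof. ∎

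REMARK 2. Monotonicity cannot be omitted from Theorem 1. For $n\le t<n+1$ and $n\ge2$, let

$$N_t=T(n,[(1+\eta)n],y(t)),$$

where $y(t)$ runs through a finite $1/n$-net of the ball $\{|y|\le n\}$. These are stopping times with $|N_t/t-1|\le\eta$ for large $t$. By Lemma 7, the normal limit fails at every point of $D_+$.

REMARK 3. If $\hat\sigma_n(x)$ is a strongly consistent estimate of $\sigma(x)$, Theorem 1 shows that the usual normal confidence interval, computed at $N_t$, has its nominal asymptotic coverage at every $x\in D_+\setminus\mathcal E$. Outside case (d), the theorem does not identify which points belong to $\mathcal E$. A rule which monitors a prescribed point can make that point exceptional, as Theorem 2 shows. We have not determined whether (11) can be removed from Theorem 1(c). Parts (b) and (c) of the Corollary do not require it.
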